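\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PC}{\mathcal{P}_C}
\newcommand{\Ppd}{\mathcal{P}_{pd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\St}{\operatorname{Stat}}

\title{Convergence of Newton based $q$-Gaussian Smoothed Functional
Algorithms: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem for N$q$-SF2, the Newton based $q$-Gaussian
smoothed functional (SF) algorithm of Ghoshdastidar, Dukkipati and Bhatnagar
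(2013). The theorem cannot be proved as stated, because it is false. A single
four-state chain contradicts it for every fixed length of the inner simulation
loop, and a linear cost on a triangle contradicts it even with exact
observations. We prove a corrected version for the whole range of $q$ in the
original. It requires a long enough inner loop, a condition at the boundary of
the constraint set, and some technical hypotheses that we list. The proof rests
on one descent inequality. It uses no ODE tracking theorem, no moment formula for
$q$-Gaussians and no convergence of the Hessian estimates.
\end{abstract}

\noindent\textbf{Keywords:} smoothed functional algorithms, $q$-Gaussian
perturbations, stochastic Newton methods, two-timescale algorithms, almost sure
convergence.

\section{Introduction}

The long-run average cost $J(\theta)$ of a stochastic system is seldom available
in closed form, and its parameter $\theta\in\R^N$ often has to be tuned by
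simulation. Smoothed functional (SF) methods, introduced by Katkovnik and
Kulchitsky~\cite{KK}, estimate derivatives of $J$ from simulations at randomly
perturbed parameters. Bhatnagar~\cite{B07} built Newton based SF algorithms on
Gaussian perturbations. Ghoshdastidar, Dukkipati and Bhatnagar~\cite{GDB} carried
the two-simulation algorithm over to $q$-Gaussian perturbations and named it
N$q$-SF2.

The main theorem of~\cite{GDB} concerns the ODE and the set
\begin{equation}\label{ode}
\dot\theta=\Phi(\theta):=\tilde{\mathcal P}_C\big(-\Ppd(\nabla^2J(\theta))^{-1}\nabla J(\theta)\big),
\qquad K=\{\theta\in C:\nabla J(\theta)^T\Phi(\theta)=0\}.
\end{equation}
Here $\PC$ projects onto the compact convex constraint set $C$,
$\tilde{\mathcal P}_C(v)=\lim_{t\downarrow0}(\PC(\theta+tv)-\theta)/t$, and
$\Ppd$ projects onto positive definite matrices. (In~\cite{GDB} the minus sign
appears in $K$ but is missing from the ODE.) The theorem asserts that, given
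$\epsilon>0$, the iterates converge almost surely to the $\epsilon$-neighborhood
of the stable attractors of the ODE whenever the smoothing parameter $\beta$ is
small enough. The number $L$ of simulation steps per perturbation is arbitrary.
The weakest reading of the assertion takes all of $K$ as the limit set.

The argument in~\cite{GDB} follows the gradient and Hessian estimates by means of
Borkar's theorems on Markov noise~\cite{Borkar}, computes their bias from
$q$-Gaussian moments, and then applies the Kushner--Clark theorem~\cite{KC}.
Recent analyses of related Newton schemes, by Pachal et al.~\cite{Pachal} and by
Kartikey and Bhatnagar~\cite{KB}, also pass through error bounds for the Hessian
estimator.

We show that even the weakest reading is false, for two separate reasons. First,
the argument in~\cite{GDB} holds the perturbation fixed on the fast timescale,
although it is redrawn every $L$ steps. The simulated chain therefore need not
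reach equilibrium, and the resulting bias does not vanish with $\beta$. Second,
the argument omits the projection of the perturbed parameters onto $C$, which can
trap the iterates at a corner.

We thus fall short of the printed statement, as any proof must.
Theorem~\ref{main} recovers convergence to a neighborhood of the equilibria for
every $q\in(0,1)\cup(1,1+\frac2N)$, once $L$ is large. It covers the original
parameter update in two cases: the Jacobi variant on a box, and an arbitrary $C$
on the event that the constraint is eventually inactive. With a modified
projection it covers an arbitrary $C$ without that restriction. We also make the
following changes to the hypotheses of~\cite{GDB}, and do not claim that they are
necessary.
\begin{itemize}
\item A second moment bound on the cost replaces the stochastic Lyapunov
function, and a norm bound on $\Ppd$ replaces its uniform continuity.
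\item For $q\le2/3$, the two step-sizes must be separated by more than a
logarithmic factor.
\item The chain must be restarted with each new perturbation, or else its time
averages must converge uniformly and a Sard-type condition must hold.
\end{itemize}

The proof is short because the Hessian estimate is treated only as a
preconditioner. It is bounded below by construction, and we need only that it is
not too large too often. The smoothed cost plus the squared error of the gradient
estimate is then a Lyapunov function for the iterates themselves.

Several ingredients are borrowed. Merit functions that include the error of an
averaged estimate are used by Ghadimi, Ruszczy\'nski and Wang~\cite{GRW}, and with
adaptive preconditioners by Guo et al.~\cite{Guo}. Our treatment of a persistent
bias adapts the usual level-crossing argument under a Sard
condition~\cite{Benaim}; the closest result on biased gradient search is that of
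Tadi\'c and Doucet~\cite{TD}. Liu, Li and Wai~\cite{LLW} address the bias that an
unmixed chain causes in derivative-free estimates. Bertsekas~\cite{Bertsekas}
observed that a Newton step followed by a Euclidean projection need not descend.
Shrinking the constraint set to leave room for perturbations is a device of
Flaxman, Kalai and McMahan~\cite{FKM}.

Section~\ref{sec-sf} collects the facts needed about $q$-Gaussian smoothing, and
Section~\ref{sec-problem} describes the problem and the algorithm. The
convergence results are stated in Section~\ref{sec-conv}, and the counterexamples
are given in Section~\ref{sec-counter}. Section~\ref{sec-concl} concludes.
Appendix~\ref{app} contains the proofs.

\section{Smoothing with $q$-Gaussian kernels}\label{sec-sf}

Throughout, $C\subset\R^N$ is compact and convex with nonempty interior, and
$q\in(0,1)\cup(1,1+\frac2N)$ is fixed. We write $|\cdot|$ for the Euclidean norm,
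and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Put
$c=N+2-Nq$ and $\rho(\eta)=1-(1-q)|\eta|^2/c$. A standard $q$-Gaussian vector
$\eta$ has density $G$ proportional to $\rho_+^{1/(1-q)}$. The gradient and
Hessian estimators of~\cite{GDB} use the weights
\[
\psi(\eta)=\frac{\eta}{c\rho(\eta)},\qquad
H(\eta)=\frac{2q\,\eta\eta^T}{c\rho(\eta)^2}-\frac{I}{\rho(\eta)}.
\]
The algorithm simulates at projected parameters, so we keep the projection in the
smoothed functional. For bounded measurable $f:C\to\R$, let
\[
S_\beta f(\theta)=\E\big[f(\PC(\theta+\beta\eta))\big],\qquad\theta\in\R^N.
\]

\begin{lemma}\label{kernel}
We have $\E\psi=0$, $\E|\psi|^2<\infty$ and $\E\|H\|_F<\infty$, while
$\E\|H\|_F^2<\infty$ if and only if $q>2/3$. Moreover,
\begin{equation}\label{grad}
\nabla S_\beta f(\theta)=\beta^{-1}\E\Big[\psi(\eta)\big(f(\PC(\theta+\beta\eta))-f(\PC(\theta-\beta\eta))\big)\Big],
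\end{equation}
and this gradient has a Lipschitz constant that depends on $f$ only through
$\sup|f|$. If $f$ is Lipschitz, then $S_\beta f$ is $N$ times continuously
differentiable provided that
\begin{equation}\label{auto}
N\le3\qquad\text{or}\qquad q>1-\tfrac1{N-2}.
\end{equation}
\end{lemma}

In particular, the bounded variance claimed for the Hessian noise in~\cite{GDB}
is not available when $q\le2/3$.

\section{Optimization of the long-run average cost}\label{sec-problem}

\subsection{Problem framework}

Let $P_\theta$, $\theta\in C$, be a measurable family of transition kernels, and
let $h\ge0$ be a measurable cost. Each $P_\theta$ has a unique invariant measure
$\nu_\theta$, and $J(\theta)=\int h\,d\nu_\theta$.

\begin{assumption}\label{a-smooth}
$J$ is twice continuously differentiable on $C$.
\end{assumption}

The second derivative serves only to define~\eqref{ode}. The proofs use just the
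first.

Simulation proceeds in blocks of $L$ steps. In the \emph{continued} version,
which is that of~\cite{GDB}, each block starts where the previous one ended. In
the \emph{restarted} version, each block starts at a fixed state $y_0$. Let
$\mathcal Y$ be the state space in the first version and $\{y_0\}$ in the second.
The mean cost of a block started at $y$ is
\[
J_L(\theta,y)=\frac1L\sum_{m=1}^L(P_\theta^mh)(y).
\]

\begin{assumption}\label{a-chain}
There is $B$ such that $(P_\theta^mh^2)(y)\le B^2$ for all $\theta\in C$,
$y\in\mathcal Y$ and $m\ge1$. As $L\to\infty$, $J_L(\theta,y)\to J(\theta)$ on
$C\times\mathcal Y$. In the continued version this convergence is uniform.
\end{assumption}

In the restarted version, the convergence follows from the moment bound and the
ergodic limit assumed in~\cite{GDB}. In both versions, the assumption holds for
finite irreducible chains that depend continuously on $\theta$, since the Poisson
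equation then gives $J_L-J=O(1/L)$ uniformly. In the continued version it
excludes queues with unbounded cost.

\subsection{The Newton based algorithm}

\begin{assumption}\label{a-step}
The step-sizes satisfy $a_n>0$, $0<b_n\le1$, $\sum a_n=\sum b_n=\infty$,
$\sum b_n^2<\infty$ and $a_n=o(b_n)$. If $q\le2/3$, then also
$a_n\log n=o(b_n)$.
\end{assumption}

Only the last sentence is additional to~\cite{GDB}. It is automatic for power-law
step-sizes.

\begin{assumption}\label{a-proj}
There is $\kappa>0$ such that, for every $A$, the matrix $\Ppd(A)$ is symmetric
with eigenvalues at least $\kappa$, and
$\|\Ppd(A)-\kappa I\|_F\le\|A-\kappa I\|_F$.
\end{assumption}

This holds for the nearest-point projection onto such matrices. It also holds for
the \emph{Jacobi variant}, $\Ppd(A)=\operatorname{diag}(\max(A_{ii},\kappa))$.

\medskip\noindent\textbf{Algorithm N$q$-SF2.}
Start with $\theta_0\in C$, $Z=Z_0=0$ and $W=W_0=0$. For $n=0,1,\dots$:
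\begin{enumerate}
\item Draw a standard $q$-Gaussian $\eta_n$, independent of the past.
\item From the starting states $y_n,y_n'\in\mathcal Y$, simulate
$Y_{n,1},\dots,Y_{n,L}$ with parameter $\theta_n^+=\PC(\theta_n+\beta\eta_n)$ and
$Y'_{n,1},\dots,Y'_{n,L}$ with parameter $\theta_n^-=\PC(\theta_n-\beta\eta_n)$.
\item For $m=1,\dots,L$, update
\begin{align*}
Z&\leftarrow(1-b_n)Z+b_n\psi(\eta_n)\big(h(Y_{n,m})-h(Y'_{n,m})\big)/\beta,\\
W&\leftarrow(1-b_n)W+b_nH(\eta_n)\big(h(Y_{n,m})+h(Y'_{n,m})\big)/(c\beta^2).
\end{align*}
After the loop, replace $W$ by $\Ppd(W)$. Call the results $Z_{n+1}$ and
$W_{n+1}$.
\item Set $\theta_{n+1}=\PC(\theta_n-a_nW_{n+1}^{-1}Z_{n+1})$.
\end{enumerate}

Let $\F_n$ be generated by everything that precedes $\eta_n$. To unroll Step~3,
put $\lambda_n=1-(1-b_n)^L\in[b_n,Lb_n]$ and
$\pi_{n,m}=b_n(1-b_n)^{L-m}/\lambda_n$. These weights sum to one and are at least
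$1/L-b_n$, so
\begin{equation}\label{weights}
\textstyle\sum_m|\pi_{n,m}-1/L|\le2Lb_n.
\end{equation}
With $X_n=\sum_m\pi_{n,m}h(Y_{n,m})$ and $X_n'=\sum_m\pi_{n,m}h(Y'_{n,m})$, we get
\begin{align}
Z_{n+1}&=(1-\lambda_n)Z_n+\lambda_n\hat Z_n,
&\hat Z_n&=\psi(\eta_n)(X_n-X_n')/\beta,\label{Z}\\
W_{n+1}&=\Ppd\big((1-\lambda_n)W_n+\lambda_n\hat W_n\big),
&\hat W_n&=H(\eta_n)(X_n+X_n')/(c\beta^2).\label{W}
\end{align}
By Jensen's inequality, $X_n$ and $X_n'$ have second moments at most $B^2$ given
$\F_n$ and $\eta_n$.

The only property of Step~4 that we use is that it minimizes the quadratic model
\[
Q_n(x)=Z_{n+1}^T(x-\theta_n)+\frac1{2a_n}(x-\theta_n)^TW_{n+1}(x-\theta_n)
\]
over a compact convex set $D$, for all large $n$, on an event $\mathcal E$. This
is so in each of the following cases.
\begin{itemize}
\item[(a)] \emph{Jacobi variant on a box,} as in the experiments of~\cite{GDB}.
Both $Q_n$ and $\PC$ separate over coordinates. Take $D=C$, and let $\mathcal E$
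be the sure event.
\item[(b)] \emph{Any $C$ and $\Ppd$.} Let $\mathcal E$ be the event that the
projection in Step~4 is active only finitely often. This includes every path with
no limit point on $\partial C$. Take for $D$ a closed ball containing $C$ in its
interior.
\item[(c)] \emph{Any $C$ and $\Ppd$, with Step~4 modified.} Fix
$\theta^\circ\in\inter C$ and, for $\beta<1$, let
$D=\sqrt\beta\,\theta^\circ+(1-\sqrt\beta)C$. Define $\theta_{n+1}$ as the
minimizer of $Q_n$ over $D$; that is, project the Newton step onto $D$ in the
norm given by $W_{n+1}$. Here $\mathcal E$ is the sure event.
\end{itemize}

\section{Convergence of the algorithm}\label{sec-conv}

In this section Assumptions~\ref{a-smooth}--\ref{a-proj} hold, and we are in one
of the cases (a)--(c). The proofs are in Appendix~\ref{app}. We begin with a
standard deterministic fact about the fast timescale.

\begin{lemma}\label{avg}
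If $x_{n+1}=(1-\lambda_n)x_n+\lambda_n(s_n+\xi_n)$ and $\sum\lambda_n\xi_n$
converges, then $\limsup|x_n|\le\limsup|s_n|$.
\end{lemma}

Split time into windows $I_j=\{n_j,\dots,n_{j+1}-1\}$, where $n_0=0$ and
$n_{j+1}$ is the least index for which $\sum_{I_j}a_n\ge1$. This sum is at most
$2$ for large $j$. The next lemma is all that we need about the Hessian
recursion.

\begin{lemma}\label{hess}
There is a constant $R$, independent of $L$, such that almost surely
\[
\sum_{n\in I_j}\frac{a_n}{\|W_{n+1}\|}\ge\frac1{32R}\qquad\text{for all large }j.
\]
\end{lemma}

For a differentiable $F$, let
$\St(F)=\{\theta\in C\cap D:\nabla F(\theta)^T(x-\theta)\ge0\text{ for all }x\in D\}$.
The main step says that the algorithm finds stationary points of whichever
function the blocks actually measure.

\begin{proposition}\label{core}
Fix $\beta$ and a bounded measurable $f:C\to\R$, and let $F=S_\beta f$. Suppose
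that, for some function $g$ and some $\delta\ge0$,
\begin{equation}\label{bias}
|J_L(\theta,y)-f(\theta)-g(y)|\le\delta\qquad\text{on }C\times\mathcal Y.
\end{equation}
\begin{enumerate}
\item[(i)] If $\delta=0$, then $\dist(\theta_n,\St(F))\to0$ almost surely on
$\mathcal E$.
\item[(ii)] Suppose that $F(\St(F))$ has empty interior. For each $\epsilon>0$
there is $\delta_0>0$, independent of $L$, such that $\delta\le\delta_0$ implies
$\limsup\dist(\theta_n,\St(F))\le\epsilon$ almost surely on $\mathcal E$.
\end{enumerate}
\end{proposition}

It remains to remove the smoothing.

\begin{lemma}\label{unsmooth}
Let $f$ be continuously differentiable on $C$. Suppose that $\beta_k\to0$,
$\vartheta_k\in\St(S_{\beta_k}f)$ and $\vartheta_k\to\vartheta$. Then
$\nabla f(\vartheta)^T(x-\vartheta)\ge0$ for all $x\in C$. In case (b),
$\nabla f(\vartheta)=0$.
\end{lemma}

Accordingly, the limit set is
\[
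K^*=\begin{cases}
\{\theta\in C:\nabla J(\theta)^T(x-\theta)\ge0\text{ for all }x\in C\}&\text{in cases (a) and (c)},\\
\{\theta\in C:\nabla J(\theta)=0\}&\text{in case (b)}.
\end{cases}
\]
In cases (a) and (b), every point of $K^*$ is an equilibrium of~\eqref{ode}, so
$K^*\subset K$. For (a), this is because positive diagonal matrices preserve the
normal cones of a box. In case (c), $K^*$ is the set of equilibria of~\eqref{ode}
when the projection is taken in the norm given by $\Ppd(\nabla^2J(\theta))$.

\begin{assumption}[continued version only]\label{a-sard}
For all small $\beta$, the set of values of $S_\beta J$ on $\St(S_\beta J)$ has
empty interior.
\end{assumption}

In cases (a) and (b) this is automatic under~\eqref{auto}, and so for every
$q>1$. Indeed, Sard's theorem says that the critical values of a $k$ times
continuously differentiable real function of $k$ variables form a null set. By
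Lemma~\ref{kernel} it applies to $S_\beta J$ and to its restriction to each open
face of the box.

\begin{theorem}\label{main}
Let Assumptions~\ref{a-smooth}--\ref{a-sard} hold, and let
$q\in(0,1)\cup(1,1+\frac2N)$ and $\epsilon>0$. There is $\beta_0>0$ such that for
each $\beta\in(0,\beta_0]$ there is $L_0$ for which every $L\ge L_0$ gives
\[
\limsup_{n\to\infty}\dist(\theta_n,K^*)\le\epsilon .
\]
This holds almost surely in cases (a) and (c), and almost surely on $\mathcal E$
in case (b). If the observations are unbiased, that is, $P_\theta h\equiv
J(\theta)$, then $L_0=1$ and Assumption~\ref{a-sard} is not needed.
\end{theorem}

\section{Counterexamples}\label{sec-counter}

The examples use the unmodified algorithm of~\cite{GDB} in its Jacobi variant,
any admissible $q$, and any step-sizes satisfying Assumption~\ref{a-step}, such as
$a_n=(n+1)^{-1}$ and $b_n=(n+1)^{-0.85}$. In each of them the chain is ergodic on
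a compact state space, $h$ is Lipschitz and $J$ is a polynomial. All the
assumptions of~\cite{GDB} therefore hold, with stochastic Lyapunov function
$|y|$.

\subsection{A fixed $L$ does not suffice}

Let $C=[\frac18,\frac78]$. The states are $(u,v)\in\{0,1\}^2$, and $h(u,v)=u+v$.
In one step under $P_\theta$, $u$ is redrawn as Bernoulli$(\theta^2)$.
Independently, $v$ is kept with probability $\frac12$ and is otherwise redrawn as
Bernoulli$(1-\theta)$. Then $J(\theta)=\theta^2+1-\theta$ and $K=\{\frac12\}$.
Since $(P_\theta^mh)(u,v)=\theta^2+(1-2^{-m})(1-\theta)+2^{-m}v$, we have
\[
J_L(\theta,(u,v))=\underbrace{\theta^2+(1-\tau_L)(1-\theta)}_{f(\theta)}+\tau_Lv,
\qquad\tau_L=\frac{1-2^{-L}}L\in\Big[\frac1{2L},\frac12\Big].
\]
Thus~\eqref{bias} holds with $\delta=0$. The only stationary point of $f$ on $C$
is $(1-\tau_L)/2\in[\frac14,\frac12-\frac1{4L}]$. By Proposition~\ref{core}(i)
and Lemma~\ref{unsmooth}, for all small $\beta$, the limit points of $(\theta_n)$
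almost surely lie within $1/(16L)$ of that point. They are then at distance at
least $1/(16L)$ from $K$. They are at least as far from the endpoints of $C$,
which are the attractors if the minus sign in~\eqref{ode} is omitted. Hence the
theorem of~\cite{GDB} fails for this chain, for every $L$, when
$\epsilon<1/(16L)$.

\subsection{A corner can trap the iterates}

Let $C$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(1,1)$. Let
$P_\theta(y,\cdot)$ be the point mass at $\theta$, and let
$h(\theta)=J(\theta)=1+p^T\theta$ on $C$, where $p=(-1,5)^T$. Observations are
exact. As $\Ppd(\nabla^2J)=\kappa I$, the ODE is a projected gradient flow, and
$K$ consists of the minimizer $(1,0)$. Start at $\theta_0=0$. We show that, for
all small $\beta$ and every $L$, the iterates never move with positive
probability. Inequalities between vectors are meant coordinatewise.

Near the origin, $\PC$ is the projection onto the cone spanned by $u=(1,0)^T$ and
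$u'=(1,1)^T/\sqrt2$. Its Jacobian is $I$, $uu^T$, $u'u'^T$ and $0$ on sectors of
angle $\pi/4$, $\pi/2$, $\pi/2$ and $3\pi/4$, respectively. The law of $\eta$ is
rotation invariant, so formula~\eqref{chain} of the appendix gives
\[
\lim_{\beta\to0}\nabla S_\beta J(0)
=\Big(\frac I8+\frac{uu^T}4+\frac{u'u'^T}4\Big)p
=\frac18\begin{pmatrix}4&1\\1&2\end{pmatrix}\begin{pmatrix}-1\\5\end{pmatrix}
=\frac18\begin{pmatrix}1\\9\end{pmatrix}.
\]
Fix $\beta$ with $\nabla S_\beta J(0)>0$, and run~\eqref{Z} with the parameter
held at $0$. It suffices to show that $Z_n\ge0$ for all $n$ with positive
probability. Indeed, on that event $-W_n^{-1}Z_n\le0$, and $\PC$ sends such
vectors to $0$, so by induction the actual algorithm stays at $0$.

The $\hat Z_n$ are now i.i.d.\ and square integrable, with mean
$\bar z=\nabla S_\beta J(0)>0$. Also $\hat Z_n>0$ when $\eta_n$ is near a small
positive multiple of $u'$. So there is $z>0$ with $\bar z\ge z\mathbf1$ and
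$\Prob(\hat Z_n\ge z\mathbf1)>0$. Put
$M_n=\sum_{k=m}^{n-1}\lambda_k(\hat Z_k-\bar z)$. For large $m$, the independent
events
\[
\{\hat Z_k\ge z\mathbf1\text{ for all }k<m\}\qquad\text{and}\qquad
\{\textstyle\sup_{n\ge m}|M_n|\le z/4\}
\]
have positive probability, the second by Kolmogorov's inequality. On the first,
$Z_n\ge0$ for $n\le m$, and $Z_m\ge(z/2)\mathbf1$ if $m$ is large. Further,
\[
Z_{n+1}-M_{n+1}=(1-\lambda_n)(Z_n-M_n)+\lambda_n(\bar z-M_n),\qquad n\ge m.
\]
On both events, induction gives $Z_n-M_n\ge(z/2)\mathbf1$, and hence $Z_n\ge0$,
for all $n\ge m$.

\subsection{The limit need not be stable}

Take exact observations of $J(\theta)=1-\theta^2$ on $[-1,1]$, and $\theta_0=0$.
By symmetry $Z_n=0$ for all $n$, so the iterates remain at an unstable
equilibrium of~\eqref{ode}. Thus $K^*$ cannot be replaced by the set of stable
equilibria in Theorem~\ref{main}.

\section{Conclusions}\label{sec-concl}

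The convergence theorem for N$q$-SF2 needs a long inner loop and a condition at
the boundary. With these corrections, and under our hypotheses, it follows from a
descent inequality in which the Hessian estimate enters only through its extreme
eigenvalues. The restriction $q>0$ has a simple role: it makes $\psi$ square
integrable and $H$ integrable.

We have not determined whether the logarithmic condition in
Assumption~\ref{a-step} can be dropped, or whether Assumption~\ref{a-sard} is
needed outside the range~\eqref{auto}. We also leave open the continued version
under a drift condition alone, and the behavior of the original Step~4 on a box
when $W_n$ is not diagonal and the constraint stays active.

\appendix
\section{Details of the convergence analysis}\label{app}

\begin{proof}[Proof of Lemma~\ref{kernel}]
If $q>1$, then $\psi$ and $H$ are bounded, and every derivative of $G$ is bounded
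by a multiple of $G$. If $q<1$, put $k=1/(1-q)>1$. The support of $G$ is a ball,
and near its boundary $\rho$ is comparable to the distance from the boundary.
There $G\asymp\rho^k$, $|\psi|\asymp\rho^{-1}$ and $\|H\|_F\asymp\rho^{-2}$. As
$\rho^s$ is integrable exactly when $s>-1$, the moment claims follow, with
$\E\psi=0$ by symmetry. The derivatives of $G$ of order $i$ are $O(\rho^{k-i})$,
and they vanish at the boundary for $i<k$. So $G$ has integrable weak derivatives
of every order $i<k+1$, in particular of orders one and two.

Now $S_\beta f$ is the convolution of the bounded function $f\circ\PC$ with a
rescaling of $G$, and we may put two derivatives on $G$. This gives the Lipschitz
bound, and~\eqref{grad} follows from $\nabla G=-2\psi G$ and symmetry. If $f$ is
Lipschitz, put one derivative on $f\circ\PC$ and $N-1$ on $G$. For $q<1$ this
requires $N-2<k$, which~\eqref{auto} ensures.
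\end{proof}

\begin{proof}[Proof of Lemma~\ref{avg}]
Let $t_n=\sum_{k\ge n}\lambda_k\xi_k$, so that $t_n\to0$. Then
$x_{n+1}+t_{n+1}=(1-\lambda_n)(x_n+t_n)+\lambda_n(s_n+t_n)$. Hence, for each $m$,
$x_n+t_n$ is a convex combination of $x_m+t_m$ and the $s_k+t_k$ with $k\ge m$.
The weight of $x_m+t_m$ tends to zero because $\sum\lambda_n=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hess}]
Let $R=\kappa(1+\sqrt N)+2B\,\E\|H\|_F/(c\beta^2)$ and
$\omega_n=(\kappa+\|\hat W_n-\kappa I\|_F)/R$, so that $\E[\omega_n|\F_n]\le1$.
Define $v_0=1$ and $v_{n+1}=(1-\lambda_n)v_n+\lambda_n\omega_n$. By~\eqref{W},
Assumption~\ref{a-proj} and induction,
\[
\|W_n\|\le\kappa+\|W_n-\kappa I\|_F\le Rv_n,\qquad\E v_n\le1.
\]
Let $\chi_n=\mathbf1\{v_{n+1}>16\}$. It suffices to show that almost surely
$\sum_{I_j}a_n\chi_n<\frac12\sum_{I_j}a_n$ for all large $j$.

If $q>2/3$, the $\omega_n$ have bounded second moments, so the martingale
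$\sum\lambda_n(\omega_n-\E[\omega_n|\F_n])$ converges. Lemma~\ref{avg} gives
$\limsup v_n\le1$, and $\chi_n$ is eventually zero.

Let $q\le2/3$, and fix $j$. Put $\mu_j=\min_{I_j}\lambda_n/a_n$,
$x_n=\mu_ja_n/2\le\lambda_n/2$ for $n\in I_j$, and
$\Pi_n=\prod_{k=n}^{n_{j+1}-1}(1+x_k\chi_k)$. We claim that there are constants
$p_n,t_n$ with
\[
\E[\Pi_n|\F_n]\le p_n+t_nv_n,\qquad0\le t_n\le\frac{p_n}{16},\qquad
p_n+t_n\le\prod_{k=n}^{n_{j+1}-1}\Big(1+\frac{x_k}8\Big).
\]
For $n=n_{j+1}$, take $(1,0)$. Suppose that $(p,t)$ works for $n+1$, and let
$t'=t+x_np/8$. Since $\chi_n\le\min(1,v_{n+1}/16)$,
\[
(1+x_n\chi_n)(p+tv_{n+1})\le p+t'v_{n+1},\qquad t'\le(1+\lambda_n)p/16 .
\]
Conditioning on $\F_n$ shows that $p_n=p+\lambda_nt'$ and $t_n=(1-\lambda_n)t'$
work for $n$. This proves the claim.

With $\Sigma=\sum_{I_j}x_n\ge\mu_j/2$, we obtain $\E\Pi_{n_j}\le e^{\Sigma/8}$.
If $\sum_{I_j}a_n\chi_n\ge\frac12\sum_{I_j}a_n$, then
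$\Pi_{n_j}\ge e^{\Sigma/4}$, because $1+x\ge e^{x/2}$ on $[0,1]$. By Markov's
inequality this has probability at most $e^{-\mu_j/16}$. Since $n_j\ge j$,
Assumption~\ref{a-step} gives $\mu_j/\log j\to\infty$, and the Borel--Cantelli
lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
Let $\Lambda$ be a Lipschitz constant of $\nabla F$, let $\Delta$ be the diameter
of $D$, and put $d_n=\theta_{n+1}-\theta_n$. We measure stationarity by
\[
\Gamma(\theta)=\max_{x\in D}\nabla F(\theta)^T(\theta-x),\qquad\theta\in C\cap D.
\]
This function is nonnegative, vanishes exactly on $\St(F)$, and has a Lipschitz
constant $\Lambda'>0$.

\smallskip\noindent\emph{Step 1: the noise.}
Write $\hat Z_n=\nabla F(\theta_n)+s_n+\xi_n$, where
\[
s_n=\beta^{-1}\E\big[\psi(\eta_n)\big(J_L(\theta_n^+,y_n)-J_L(\theta_n^-,y_n')\big)\,\big|\,\F_n\big]-\nabla F(\theta_n).
\]
By~\eqref{grad}, \eqref{bias} and $\E\psi=0$, we have
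$|s_n|\le\bar\delta:=2\delta\,\E|\psi|/\beta$. By~\eqref{weights},
$|\E[\xi_n|\F_n]|$ is at most a constant times $\lambda_n$. By
Lemma~\ref{kernel}, $\E[|\xi_n|^2|\F_n]$ is bounded by a constant. Since
$\sum\lambda_n^2<\infty$, the series
\begin{equation}\label{series}
\sum\lambda_n^2|\xi_n|^2,\qquad\sum\lambda_n\xi_n,\qquad\sum\lambda_nz_n^T\xi_n
\end{equation}
converge almost surely, for any adapted sequence $(z_n)$ that is almost surely
bounded. The first has finite mean. For the others, subtract the summable
conditional means and use the $L^2$ martingale convergence theorem, stopping when
$|z_n|$ first exceeds a given level.

Let $r_0=0$ and $r_{n+1}=(1-\lambda_n)r_n+\lambda_ns_n$, so that
$|r_n|\le\bar\delta$. Put $e_n=Z_n-\nabla F(\theta_n)-r_n$ and
$u_n=(1-\lambda_n)e_n+\lambda_n\xi_n$. Then~\eqref{Z} becomes
\begin{equation}\label{track}
\zeta_n:=Z_{n+1}-\nabla F(\theta_n)=u_n+r_{n+1},\qquad
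e_{n+1}=u_n+\nabla F(\theta_n)-\nabla F(\theta_{n+1}).
\end{equation}
By Lemma~\ref{avg}, $(Z_n)$ is almost surely bounded, and hence so is $(e_n)$.
Expanding the square gives
\begin{equation}\label{square}
(1+\lambda_n)|u_n|^2\le|e_n|^2+\phi_n,\qquad
\phi_n=2\lambda_n(1-\lambda_n^2)e_n^T\xi_n+2\lambda_n^2|\xi_n|^2,
\end{equation}
and $\sum\phi_n$ converges by~\eqref{series}.

From now on, fix a path in $\mathcal E$ on which these facts and
Lemma~\ref{hess} hold, and take $n$ large. From
$Q_n(\theta_{n+1})\le Q_n(\theta_n)=0$ we get
$|d_n|\le2a_n|Z_{n+1}|/\kappa=o(\lambda_n)$. So~\eqref{track} and
Lemma~\ref{avg} give $e_n\to0$.

\smallskip\noindent\emph{Step 2: the descent inequality.}
Write $w=\|W_{n+1}\|\ge\kappa$ and $\Gamma_n=\Gamma(\theta_n)$, and let $x\in D$
attain the maximum in $\Gamma_n$. Compare $\theta_{n+1}$ with
$\theta_n+t(x-\theta_n)\in D$, where $t=a_n\Gamma_n/(2\Delta^2w)\le1$. This gives
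\[
Q_n(\theta_{n+1})\le-t\Gamma_n+t\Delta|\zeta_n|+\frac{t^2\Delta^2w}{2a_n}
\le-t\Gamma_n+\frac{t^2\Delta^2w}{a_n}+\frac{a_n|\zeta_n|^2}{2w}
\le-\frac{a_n\Gamma_n^2}{4\Delta^2w}+\frac{a_n|\zeta_n|^2}{2\kappa}.
\]
In the other direction,
\[
Q_n(\theta_{n+1})\ge\nabla F(\theta_n)^Td_n-|\zeta_n||d_n|+\frac{\kappa|d_n|^2}{2a_n}
\ge F(\theta_{n+1})-F(\theta_n)+\Big(\frac\kappa{4a_n}-\frac\Lambda2\Big)|d_n|^2-\frac{a_n|\zeta_n|^2}\kappa.
\]
By~\eqref{track}, we also have
\[
|\zeta_n|^2\le2|u_n|^2+2\bar\delta^2,\qquad
|e_{n+1}|^2\le\Big(1+\frac{\lambda_n}2\Big)|u_n|^2+\Big(1+\frac2{\lambda_n}\Big)\Lambda^2|d_n|^2 .
\]
Since $a_n=o(\lambda_n)$, eventually $3a_n/\kappa\le\lambda_n/2$ and
$\Lambda/2+(1+2/\lambda_n)\Lambda^2\le\kappa/(8a_n)$. Define
\[
U_n=F(\theta_n)+|e_n|^2+\sum_{k\ge n}\phi_k=F(\theta_n)+o(1).
\]
The preceding inequalities and~\eqref{square} combine to give
\begin{equation}\label{descent}
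U_{n+1}\le U_n-\frac{a_n\Gamma_n^2}{4\Delta^2\|W_{n+1}\|}-\frac{\kappa|d_n|^2}{8a_n}+\frac{3a_n\bar\delta^2}\kappa .
\end{equation}

\smallskip\noindent\emph{Step 3: summing over a window.}
Let $\gamma_j=\max_{I_j}\Gamma_n\le\min_{I_j}\Gamma_n+\Lambda'\sum_{I_j}|d_n|$.
By the Cauchy--Schwarz inequality,
$\gamma_j^2\le2\min_{I_j}\Gamma_n^2+4\Lambda'^2\sum_{I_j}|d_n|^2/a_n$.
Sum~\eqref{descent} over $I_j$ and apply Lemma~\ref{hess}. For all large $j$,
\begin{equation}\label{window}
U_{n_{j+1}}\le U_{n_j}-c_0\gamma_j^2+\frac{6\bar\delta^2}\kappa,\qquad
c_0=\min\Big\{\frac1{256\Delta^2R},\frac\kappa{32\Lambda'^2}\Big\}.
\end{equation}
If $\delta=0$, then $\sum\gamma_j^2<\infty$, because $(U_n)$ is bounded. So
$\Gamma_n\to0$, and (i) follows by compactness.

\smallskip\noindent\emph{Step 4: a small bias.}
For (ii), choose $\tau>0$ such that $c_0\Gamma(\theta)^2\le2\tau$ implies
$\dist(\theta,\St(F))\le\epsilon$. Choose levels $\ell_1<\dots<\ell_m$ outside
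$F(\St(F))$, with consecutive gaps at most $\tau$, $\ell_1<\min_CF$ and
$\ell_m>\max_CF$. By compactness there is $\sigma\in(0,\tau]$ such that
$c_0\Gamma(\theta)^2\ge\sigma$ whenever $F(\theta)$ is within $2\sigma$ of a
level. Choose $\delta_0$ so that $6\bar\delta^2/\kappa\le\sigma$ for
$\delta\le\delta_0$. None of these choices depends on $L$ or on the path.

For large $j$, $U_{n_j}\le\ell_i$ implies $U_{n_{j+1}}\le\ell_i$. This is
immediate from~\eqref{window} if $U_{n_j}\le\ell_i-\sigma$. Otherwise
$F(\theta_{n_j})$ is within $2\sigma$ of $\ell_i$, so $c_0\gamma_j^2\ge\sigma$
and $U_{n_{j+1}}\le U_{n_j}$. As no level is crossed upward, $U_{n_j}$ eventually
stays in one interval $(\ell_i,\ell_{i+1}]$. Then~\eqref{window} gives
$c_0\gamma_j^2\le\tau+\sigma\le2\tau$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{unsmooth}]
The map $\PC$ is $1$-Lipschitz and monotone. By Rademacher's theorem its Jacobian
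$\PC'$ exists almost everywhere. It satisfies $\|\PC'\|\le1$ and
$v^T\PC'v\ge0$, and it equals $I$ on $\inter C$. Since $\eta$ has a density, the
chain rule and dominated convergence give
\begin{equation}\label{chain}
\nabla S_\beta f(\theta)=\E\big[\PC'(\theta+\beta\eta)^T\nabla f(\PC(\theta+\beta\eta))\big].
\end{equation}
Pass to a subsequence along which $\E[\PC'(\vartheta_k+\beta_k\eta)^T]\to A$. By
continuity of $\nabla f$ and dominated convergence,
$\nabla S_{\beta_k}f(\vartheta_k)\to A\nabla f(\vartheta)$. For $\beta_k\le1$,
convexity shows that $\vartheta_k+\eta\in\inter C$ implies
$\vartheta_k+\beta_k\eta\in\inter C$. Hence, by Fatou's lemma,
\[
v^TAv\ge\Prob(\vartheta+\eta\in\inter C)\,|v|^2>0\qquad(v\ne0).
\]

In case (a), $\PC$ acts coordinatewise, so $A$ is diagonal with positive entries.
In the limit, $(A\nabla f(\vartheta))^T(x-\vartheta)\ge0$ for all $x$ in the box.
Varying one coordinate at a time shows that the same holds without $A$.

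In case (b), $\vartheta_k\in\inter D$, so $\nabla S_{\beta_k}f(\vartheta_k)=0$.
Thus $A\nabla f(\vartheta)=0$, and $\nabla f(\vartheta)=0$.

In case (c), let $C$ contain the ball of radius $r$ about $\theta^\circ$. Then it
contains the ball of radius $r\sqrt{\beta_k}$ about $\vartheta_k$. Therefore
$\Prob(\vartheta_k+\beta_k\eta\in\inter C)\ge\Prob(|\eta|<r/\sqrt{\beta_k})\to1$,
and $A=I$. Given $x\in C$, test the stationarity of $\vartheta_k$ against
$\sqrt{\beta_k}\,\theta^\circ+(1-\sqrt{\beta_k})x$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{unsmooth} and compactness, there is $\beta_0$ such that
$\St(S_\beta J)$ lies within $\epsilon/2$ of $K^*$ for all $\beta\le\beta_0$. In
the continued version, decrease $\beta_0$ so that Assumption~\ref{a-sard}
applies. Fix $\beta\le\beta_0$.

In the continued version, \eqref{bias} holds with $f=J$, $g=0$ and
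$\delta=\sup|J_L-J|$, which tends to zero as $L\to\infty$. Apply
Proposition~\ref{core}(ii) with $\epsilon/2$.

In the restarted version, \eqref{bias} holds with $f=f_L:=J_L(\cdot,y_0)$, $g=0$
and $\delta=0$. By Proposition~\ref{core}(i), the iterates approach
$\St(S_\beta f_L)$. Now $0\le f_L\le B$ and $f_L\to J$ pointwise, so
\eqref{grad} gives $\nabla S_\beta f_L\to\nabla S_\beta J$ pointwise. These
gradients have a common Lipschitz constant, so the convergence is uniform on $C$.
By compactness, $\St(S_\beta f_L)$ lies within $\epsilon/2$ of $\St(S_\beta J)$
for all large $L$.

Finally, if $P_\theta h\equiv J(\theta)$, then $J_L=J$, and
Proposition~\ref{core}(i) applies with $f=J$ for every $L\ge1$ in either version.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms.
In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

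\bibitem{Bertsekas} D.~P. Bertsekas. Projected Newton methods for optimization
problems with simple constraints. \emph{SIAM J. Control Optim.}, 20(2):221--246,
1982.

\bibitem{B07} S.~Bhatnagar. Adaptive Newton-based multivariate smoothed
functional algorithms for simulation optimization. \emph{ACM Trans. Model.
Comput. Simul.}, 18(1), 2007.

\bibitem{Borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical
Systems Viewpoint}. Cambridge University Press, 2008.

\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai and H.~B. McMahan. Online convex
optimization in the bandit setting: gradient descent without a gradient. In
\emph{Proc. ACM--SIAM SODA}, 2005.

\bibitem{GRW} S.~Ghadimi, A.~Ruszczy\'nski and M.~Wang. A single time-scale
stochastic approximation method for nested stochastic optimization.
arXiv:1812.01094, 2018.

\bibitem{GDB} D.~Ghoshdastidar, A.~Dukkipati and S.~Bhatnagar. Newton based
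stochastic optimization using $q$-Gaussian smoothed functional algorithms.
arXiv:1311.2296, 2013.

\bibitem{Guo} Z.~Guo, Y.~Xu, W.~Yin, R.~Jin and T.~Yang. A novel convergence
analysis for algorithms of the Adam family. arXiv preprint, 2021.

\bibitem{KB} K.~Kartikey and S.~Bhatnagar. Finite-time analysis of
multi-timescale stochastic optimization algorithms. arXiv:2603.29380, 2026.

\bibitem{KK} V.~Ya. Katkovnik and Yu. Kulchitsky. Convergence of a class of
random search algorithms. \emph{Automation and Remote Control}, 8:1321--1326,
1972.

\bibitem{KC} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation
Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{LLW} H.~Liu, Q.~Li and H.-T. Wai. Two-timescale derivative free
optimization for performative prediction with Markovian data. arXiv:2310.05792,
2023.

\bibitem{Pachal} S.~Pachal, Prashanth~L.~A., S.~Bhatnagar and A.~Achar.
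Generalized random direction Newton algorithms for stochastic optimization.
arXiv:2602.19893, 2026.

\bibitem{TD} V.~B. Tadi\'c and A.~Doucet. Asymptotic bias of stochastic gradient
search. arXiv:1709.00291, 2017.

\end{thebibliography}
\end{document}
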